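# A SHORT PROOF OF STRONG CONVERGENCE FOR SPLIT FEASIBILITY AND FIXED POINT PROBLEMS IN $p$-UNIFORMLY CONVEX SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Chidume and Adamu on a shrinking projection algorithm for a consistent split feasibility and fixed point problem. The domain space is smooth and $p$-uniformly convex, and the target space is smooth. Both estimates in the proof come from the three-point identity, and uniform smoothness is not needed. For $p=2$, we prove the theorem as printed. For $p>2$, the printed statement is false. We prove it with $\phi_p$ taken to be the Bregman distance of $\|\cdot\|^p$ and the mapping taken to be closed and quasi-$\phi_p$-nonexpansive, and we show that neither correction suffices alone.

**Keywords.** Banach space; Bregman distance; Fixed point; Shrinking projection; Split feasibility.

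## 1. Introduction

Consider a bounded linear map $A:E_1\to E_2$ between real Banach spaces, a nonempty closed convex set $Q\subset E_2$, and a mapping $T:E_1\to E_1$. We are concerned with finding a point of
$$\Gamma:=\{w\in E_1:\ Tw=w,\ Aw\in Q\}. \tag{1.1}$$
When $T$ is a projection onto a convex set, this is the *split feasibility problem* of Censor and Elfving [1], for which Byrne [2] devised the CQ algorithm.

In 2008, Takahashi, Takeuchi and Kubota [3] introduced the shrinking projection method, in which the initial point is projected onto a decreasing sequence of convex sets. In 2009, Kimura and Takahashi [4] analyzed the method in Banach spaces by showing first that the iterates converge to the projection onto the intersection of these sets. A finite dimensional treatment for general Bregman distances was given by Bauschke, Chen and Wang [5].

Ma, Wang and Chang [6] applied the method to (1.1) with $E_1$ both 2-uniformly convex and 2-uniformly smooth. In 2020, Zhou, Tan and Li [7] treated an inertial variant in which both spaces are $p$-uniformly convex and uniformly smooth. Their proof uses a smoothness inequality in $E_1^*$, the Pythagorean inequality for Bregman projections, and uniform continuity of the duality mapping on bounded sets.

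In 2021, Chidume and Adamu [8, Theorem 3.1] stated a strong convergence theorem in which $E_1$ is $p$-uniformly convex and uniformly smooth, while $E_2$ is only smooth. Their argument has five steps and draws on eight lemmas. These include an inequality for an auxiliary functional on $E_1\times E_1^*$, a Hölder estimate for the inverse duality mapping, and a uniform convexity inequality applied in $E_1^*$. Continuity of the metric projection onto $Q$ is also used.

The aim of this note is to prove that theorem without these tools. We apply the three-point identity to each of the two inner steps of the algorithm. The resulting two inequalities show that no solution is ever cut off, and their remainder terms show that the limit is a solution. No norm in a dual space is estimated, and consequently $E_1$ need only be smooth instead of uniformly smooth. For $p>2$, two definitions in [8] have to be replaced by the ones that the argument there actually uses. We state the replacements in Remark 2.1 and give counterexamples to the printed version in Remark 3.2.

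The ingredients are known, and our contribution is the shorter route through them. The three-point identity is that of Chen and Teboulle [9], and its averaged form in Step 1 is the familiar variance identity for Bregman distances. Our use of the step size is in the spirit of the descent lemma of Bauschke, Bolte and Teboulle [10]. Passing to the intersection of the sets is the idea of [4]. Step 2, which we prove directly, is the nested case of a convergence theorem of Ibaraki, Kimura and Takahashi [11].

## 2. Preliminaries

Let $E$ be a smooth real Banach space and let $p>1$. For $x\in E$, let $J_px\in E^*$ be the unique functional with $\langle x,J_px\rangle=\|x\|^p$ and $\|J_px\|=\|x\|^{p-1}$. Put $J:=J_2$. We use the following textbook facts (see, e.g., [12]).

* **(F1)** The convex function $\|\cdot\|^p$ has Gâteaux derivative $pJ_p$, and $J_p$ is norm-to-weak\* continuous.
* **(F2)** If $E$ is also uniformly convex, then $E$ is reflexive, $\|\cdot\|^p$ is strictly convex, and $J_p:E\to E^*$ is bijective. Moreover, $u_n\rightharpoonup u$ and $\limsup\|u_n\|\le\|u\|$ together imply $u_n\to u$.

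**Definition 2.1.** The space $E$ is *$p$-uniformly convex* if its modulus of convexity is bounded below by a positive multiple of $\varepsilon^p$. By Xu [13], there is then a constant $c>0$ such that
$$\langle u-v,J_pu-J_pv\rangle\ge c\|u-v\|^p,\qquad u,v\in E. \tag{2.1}$$

This constant is part of the statement of the theorem. The step size bound in [8] is written as $1/(\kappa_p^{p-1}\|A\|^p)$ with $\kappa_p=c^{-1/(p-1)}$, so it equals $c/\|A\|^p$.

**Definition 2.2.** The *Bregman distance* of $\|\cdot\|^p$ is
$$\begin{aligned}\phi_p(u,v)&:=\|u\|^p-\|v\|^p-p\langle u-v,J_pv\rangle\\&\phantom{:}=\|u\|^p-p\langle u,J_pv\rangle+(p-1)\|v\|^p.\end{aligned} \tag{2.2}$$
We write $\phi:=\phi_2$. If $E$ is uniformly convex and $C\subset E$ is nonempty, closed and convex, the *generalized projection* $\Pi_Cx$ of Alber [14] is the unique minimizer over $C$ of the continuous, coercive, strictly convex function $\phi(\cdot,x)$.

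By (F1), $\phi_p$ is nonnegative and $\phi_p(u,\cdot)$ is continuous. Expanding (2.2) gives the *three-point identity*
$$\phi_p(w,v)-\phi_p(w,u)=\phi_p(u,v)+p\langle w-u,J_pu-J_pv\rangle. \tag{2.3}$$
In particular, every set $\{w:\phi_p(w,u)\le\phi_p(w,v)\}$ is closed and convex. If (2.1) holds, integration along the segment from $v$ to $u$ gives
$$\begin{aligned}\phi_p(u,v)&=p\int_0^1\big\langle u-v,\,J_p(v+t(u-v))-J_pv\big\rangle\,dt\\&\ge pc\|u-v\|^p\int_0^1t^{p-1}\,dt=c\|u-v\|^p.\end{aligned} \tag{2.4}$$

**Definition 2.3.** A mapping $T:E\to E$ is *closed* if its graph is norm closed. It is *quasi-$\phi_p$-nonexpansive* if its fixed point set $F(T)$ is nonempty and
$$\phi_p(w,Tx)\le\phi_p(w,x),\qquad w\in F(T),\ x\in E.$$

Under (2.1), a quasi-$\phi_p$-nonexpansive mapping satisfies $F(T)=\bigcap_{x\in E}\{w:\phi_p(w,Tx)\le\phi_p(w,x)\}$. (For the inclusion $\supset$, take $x=w$ and use (2.4).) Thus $F(T)$ is closed and convex.

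**Remark 2.1.** For $p=2$, these definitions agree with those of [8]. The case $p<2$ does not occur in a nonzero space, as one sees by putting $u=(1+t)v$ in (2.1) and letting $t\downarrow0$. For $p>2$, we make two corrections.

1. The last term of (2.2) is printed in [8] as $\|J_pv\|^p$. That functional does not vanish on the diagonal. The term $(p-1)\|v\|^p$ is the one for which [8, Lemma 2.1] holds.
2. In [8], $T$ is assumed to be quasi-$\phi$-nonexpansive, but the property used in [8, (3.6)] is quasi-$\phi_p$-nonexpansiveness. We assume the latter.

## 3. Main result

We work under the following assumptions, and use the symbols $J_p$ and $\phi_p$ in both spaces.

1. $E_1$ and $E_2$ are smooth real Banach spaces, $E_1$ is $p$-uniformly convex, and $c>0$ is any constant for which (2.1) holds in $E_1$.
2. $T:E_1\to E_1$ is closed and quasi-$\phi_p$-nonexpansive.
3. $A:E_1\to E_2$ is bounded and linear, and $A^*$ is its adjoint.
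4. $0<\alpha\le1$, $\gamma>0$ and $\gamma\|A\|^p\le c$.
5. $Q\subset E_2$ is nonempty, closed and convex, and $P_Qu$ is a point of $Q$ nearest to $u$. As in [8], the algorithm presupposes that these nearest points exist. They need not be unique or depend continuously on $u$.

**Algorithm 3.1** ([8]). Choose $x_1\in E_1$, put $C_1=E_1$, and for $n\ge1$ let
$$\begin{cases}
e_n=J_p(P_QAx_n-Ax_n),\\
z_n=J_p^{-1}(J_px_n+\gamma A^*e_n),\\
y_n=J_p^{-1}\big((1-\alpha)J_pz_n+\alpha J_pTz_n\big),\\
C_{n+1}=\{v\in C_n:\ \phi_p(v,z_n)\le\phi_p(v,x_n),\ \ \phi_p(v,y_n)\le\phi_p(v,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_1.
\end{cases}$$

**Theorem 3.1.** *Suppose that assumptions 1–5 hold and that $\Gamma\ne\emptyset$. Then Algorithm 3.1 is well defined, and $x_n\to\Pi_\Gamma x_1$ in norm.*

*Proof.* The argument has three steps.

**Step 1.** *The iteration is well defined, and $\Gamma\subset C_n$ for all $n$.*

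Let $w\in\Gamma$, suppose that $x_n$ has been defined, and put $b_n=P_QAx_n$. The function $t\mapsto\|b_n+t(Aw-b_n)-Ax_n\|^p$ on $[0,1]$ is smallest at $t=0$, so $\langle Aw-b_n,e_n\rangle\ge0$. Also, $\phi_p(z_n,x_n)\ge\gamma\|Az_n-Ax_n\|^p$ by (2.4) and assumption 4. Hence (2.3) gives
$$\begin{aligned}
\phi_p(w,x_n)-\phi_p(w,z_n)&=\phi_p(z_n,x_n)+p\gamma\langle Aw-Az_n,e_n\rangle\\
&\ge\gamma\big(\|Az_n-Ax_n\|^p-p\langle Az_n-b_n,e_n\rangle\big)\\
&\ge\gamma\|b_n-Ax_n\|^p.
\end{aligned} \tag{3.1}$$
The last inequality is just $\phi_p(Az_n-Ax_n,\,b_n-Ax_n)\ge0$ in $E_2$.

Next, write (2.3) with $u=y_n$, once for $v=z_n$ and once for $v=Tz_n$, and average with weights $1-\alpha$ and $\alpha$. The pairings cancel by the definition of $y_n$. Since $\phi_p(w,Tz_n)\le\phi_p(w,z_n)$, we get
$$\begin{aligned}
\phi_p(w,z_n)-\phi_p(w,y_n)&\ge(1-\alpha)\phi_p(y_n,z_n)+\alpha\phi_p(y_n,Tz_n)\\
&\ge\alpha c\|y_n-Tz_n\|^p.
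\end{aligned} \tag{3.2}$$
By (3.1) and (3.2), $w$ satisfies both inequalities defining $C_{n+1}$. By induction, each $C_n$ is a closed convex set containing $\Gamma$, and each $x_n$ is defined.

**Step 2.** *The sequence $\{x_n\}$ converges to $x^*:=\Pi_Cx_1$, where $C:=\bigcap_nC_n$.*

Since $x^*\in C_n$, we have
$$\phi(x_n,x_1)\le\phi(x^*,x_1), \tag{3.3}$$
so $\{x_n\}$ is bounded. Any weak subsequential limit lies in $C$, because the sets $C_n$ are decreasing and weakly closed. By (3.3) and weak lower semicontinuity, it minimizes $\phi(\cdot,x_1)$ over $C$, so it equals $x^*$. Thus $x_n\rightharpoonup x^*$. Now (3.3) reads $\|x_n\|^2\le\|x^*\|^2+2\langle x_n-x^*,Jx_1\rangle$, and (F2) gives $x_n\to x^*$.

**Step 3.** *The limit $x^*$ is $\Pi_\Gamma x_1$.*

Since $x^*\in C_{n+1}$, both $\phi_p(x^*,z_n)$ and $\phi_p(x^*,y_n)$ are at most $\phi_p(x^*,x_n)$, which tends to $0$. By (2.4), $z_n\to x^*$ and $y_n\to x^*$.

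Fix $w\in\Gamma$. As $\phi_p(w,\cdot)$ is continuous, the left sides of (3.1) and (3.2) tend to $0$. Therefore $b_n\to Ax^*$ and $Tz_n\to x^*$. Since $Q$ and $T$ are closed, $x^*\in\Gamma$. Finally, $x^*$ minimizes $\phi(\cdot,x_1)$ over $C\supset\Gamma$, so $x^*=\Pi_\Gamma x_1$. $\square$

**Remark 3.1.** The same proof allows a sequence $\alpha_n\in[\delta,1]$, with $\delta>0$, in place of $\alpha$, since the last term of (3.2) is then at least $\delta c\|y_n-Tz_n\|^p$. This covers [8, Remark 3.1]. Taking $p=2$ gives the convergence of [8, Algorithm 3.2] with no change of definitions, in particular for $E_1=L_r$ or $\ell_r$ with $1<r\le2$.

**Remark 3.2.** For every $p>2$, the conclusion fails if either correction in Remark 2.1 is omitted. Let $E_1=E_2=Q$ be the Euclidean plane, which is uniformly smooth and $p$-uniformly convex. Let $A=I$ and let $u$ be a unit vector. For every $\gamma$ we have $z_n=x_n$ and $\Gamma=F(T)$.

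(a) Suppose that the sets $C_n$ are defined with the printed functional
$$\psi(v,x)=\|v\|^p-p\langle v,J_px\rangle+\|J_px\|^p.$$
Take $T=0$, which is quasi-nonexpansive with respect to each of $\phi$, $\phi_p$ and $\psi$. Take $x_1=tu$ with $t>0$, and any $\alpha\in(0,1)$. Then $J_py_1=(1-\alpha)J_px_1$, so
$$\psi(x_1,y_1)-\psi(x_1,x_1)=p\alpha t^p-\big(1-(1-\alpha)^p\big)t^{p(p-1)}.$$
This is negative for large $t$. For such $t$ we have $x_1\in C_2$, and by induction $x_n=x_1\neq0$ for all $n$, although $\Gamma=\{0\}$.

(b) Suppose that (2.2) is used, but $T$ is only assumed to be quasi-$\phi$-nonexpansive. Take the isometry $Tx=2u-x$, so that $\Gamma=\{u\}$, and take $x_1=0$. Then $y_1=tu$ with $t=2\alpha^{1/(p-1)}$, and
$$\phi_p(u,y_1)-\phi_p(u,x_1)=t^{p-1}\big((p-1)t-p\big).$$
Since $p/(p-1)<2$, this is positive for $\alpha<1$ close to $1$. Then $u\notin C_2$, and no sequence in the closed set $C_2$ can converge to $u$.

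**Remark 3.3.** For $p>2$, one can keep closed quasi-$\phi$-nonexpansive mappings by changing the algorithm instead of the hypothesis. Define $y_n$ with $J$ in place of $J_p$, and replace the second inequality in $C_{n+1}$ by $\phi(v,y_n)\le\phi(v,z_n)$. The averaging in Step 1, with exponent $2$, then gives
$$\phi(w,z_n)-\phi(w,y_n)\ge\alpha\phi(y_n,Tz_n).$$
Inequality (3.1) and Step 2 are unchanged, so $x_n\to x^*$, $z_n\to x^*$ and $Ax^*\in Q$ as before.

In a smooth uniformly convex space, $\phi(u_n,v_n)\to0$ with $\{u_n\}$ bounded implies $u_n-v_n\to0$ [15]. Hence $\phi(x^*,y_n)\le\phi(x^*,z_n)\to0$ gives $y_n\to x^*$, and the displayed inequality then gives $Tz_n\to x^*$. Thus again $x^*=\Pi_\Gamma x_1$.
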